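# Scaling Kernel Regression Below the Statistical Dimension via Two-Sided Sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

Random features, oblivious sketches and the Nyström method all spend about $s$ operations or more on each of $n$ training points, where $s$ is the statistical dimension of the kernel matrix. We show that this cost is avoidable. For the depth-$L$ ReLU Neural Tangent Kernel (NTK), and for the Gaussian, Laplace and polynomial kernels, we solve kernel ridge regression on arbitrary points in $\mathbb R^d$ to within a factor $1+\varepsilon$ in time
$$\left(n\,s^{0.626}+s^{\omega}\right)\cdot\mathrm{poly}\left(d,L,1/\varepsilon,\log(n/\lambda)\right).$$
Here $\lambda$ is the ridge parameter and $\omega$ is the matrix multiplication exponent. The exponent $0.626$ improves towards $1/2$ when $n$ is a large power of $s$. The solution retains the classical bias–variance bound of exact ridge regression. We obtain similar savings for leverage score sampling, spectral approximation and kernel PCA. The main tool is a signed combination of left and right tensor sketches of width $m$, whose error decays as $1/m$ instead of $1/\sqrt m$.

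## 1 Introduction

Training an infinitely wide neural network under squared loss amounts to regression with its NTK [2]. The kernel matrix $K$ has $n^2$ entries, so large problems call for an approximation. Zandieh et al. [1] built fast feature maps that preserve the entries of the ReLU NTK. For two-layer networks, they also obtained a feature matrix $\Psi$ with the spectral guarantee used in regression,
$$(1-\varepsilon)(K+\lambda I)\preceq\Psi^\top\Psi+\lambda I\preceq(1+\varepsilon)(K+\lambda I).\tag{1}$$

The benchmark for such maps is the statistical dimension $s_\lambda(K)=\mathrm{tr}\,K(K+\lambda I)^{-1}$. In the worst case (1) forces $\Omega(s_\lambda)$ features, and a long line of work has approached this number [3–6]. Even an ideal feature map therefore costs $ns_\lambda$, the size of its output.

The question behind this work is how quickly the regression itself can be solved. We prove that it can be solved polynomially faster than the features can be written down. The improvement holds whenever $s_\lambda\le n^{0.72}$ and $s_\lambda$ exceeds a fixed polynomial in $d$, $L$, $1/\varepsilon$ and the logarithmic factors.

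### 1.1 Overview of Our Contributions

- We construct a sketch that estimates every bilinear form $a^\top Kb$, relative to the kernel norms of $a$ and $b$, with error proportional to $1/m$. Applying it requires only products of matrices with side lengths $n$, $m$ and $m$ (Theorem 1).

- We combine this sketch with iterative refinement on a set of landmarks. This estimates all $n$ ridge leverage scores with width about $\sqrt{s_\lambda}$, however small $\lambda$ is. We obtain a feature map satisfying (1) without evaluating it on the dataset (Theorem 2), and rank-$k$ kernel PCA with leading cost $nk^{0.626}$ (Corollary 1).

- Our main result is the regression algorithm (Theorem 3). It uses all $n$ labels and preserves the statistical accuracy of the exact estimator. For example, it attains the standard $n^{-1/2}$ fixed-design rate in time $n^{1.32}\,\mathrm{poly}(d,L)$.

### 1.2 Related Works

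Recursive Nyström sampling [6] needs $\widetilde O(ns_\lambda)$ kernel evaluations. The sketches of [4, 5] take time $\widetilde O(ns_\lambda+\mathrm{nnz}(X))$ for low-degree polynomial kernels and for Gaussian kernels on data of small radius. FALKON [7, 8] solves the Nyström regression problem in a logarithmic number of passes, each costing $\widetilde O(ns_\lambda)$. Its sampling stage can be cheaper when $\lambda$ is large [8]. Recent work computes Fourier features in time nearly linear in their number [15]. We know of no earlier method that beats $ns_\lambda$ for general data and regularization with polynomial dependence on $d$.

There are lower bounds of this order for algorithms that only query kernel entries [9], and conditional lower bounds for explicit low-rank approximation [10]. Our algorithms read the coordinates of the points and never output an $n\times s_\lambda$ matrix. The quadratic lower bound of [11] concerns high accuracy with no restriction on $s_\lambda$. Fast multipole methods [16] are exponential in $d$. Matrix–vector products based on density estimation require nonnegative vectors [12, 13] or a sparsity assumption on $K$ [14].

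Several of our ingredients are known.

- Each half of our sketch is a Gaussian tensor-train sketch [17–19], a relative of PolySketch [4]. Left and right sketches are used together in [20], where they are combined through pseudoinverses.
- Our alternating sum has the shape of the tensor-train tangent projector [21]. It cancels errors as the sparse grid combination technique does [22].
- Evaluating a polynomial at many points by splitting it in two and multiplying matrices appears in [23]. There the cost depends on the number of coefficients, which can be far larger than $s_\lambda$.
- Our outer loops use gradual reduction of $\lambda$ [24, 8], pathwise conditioning of a prior sample [25], and the FALKON preconditioner [7].
- The $q^{-3/2}$ decay of the Taylor coefficients of the NTK at fixed depth is from [26].

### 1.3 Preliminaries

**Notations.** We write $\odot$ for the entrywise product, $\otimes$ for the Kronecker product, and $U\bullet V$ for the matrix with columns $u_i\otimes v_i$. Let $\mathrm{Gr}(U)=U^\top U$, so that $\mathrm{Gr}(U\bullet V)=\mathrm{Gr}(U)\odot\mathrm{Gr}(V)$. Let $\|a\|_K^2=a^\top Ka$. A vector indexed by $S\subseteq[n]$ is identified with its extension by zeros. The letters $c,C$ denote positive absolute constants.

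We count operations on real numbers, including elementary functions and Gaussian sampling. The notation $O^*(\cdot)$ hides a fixed polynomial in $d$, $L$, $\log n$ and the logarithms of the inverse accuracy and regularization parameters.

**Matrix multiplication.** Let $\omega>2$ be such that $m\times m$ matrices can be multiplied, and hence inverted, in time $O(m^\omega)$. One may take $\omega=2.372$ [27]. Let $\mathsf{MM}(n,m)$ bound the cost of products of shapes $(m\times n)(n\times m)$ and $(m\times m)(m\times n)$, with $m$ rounded up. By [28],
$$\mathsf{MM}(n,m)=O\left((n+m^2)\,m^{1.252}\right).\tag{2}$$
By [29], for each $\gamma>0$ there is $C_\gamma$ such that $\mathsf{MM}(n,m)=O(nm^{1+\gamma})$ whenever $n\ge m^{C_\gamma}$.

## 2 Product Representations of Kernels

Following [1], put $\kappa_0(\rho)=1-\arccos(\rho)/\pi$ and $\kappa_1(\rho)=\rho\kappa_0(\rho)+\sqrt{1-\rho^2}/\pi$. Let $\Sigma^{(\ell)}$ be the $\ell$-fold composition of $\kappa_1$, with $\Sigma^{(0)}(\rho)=\rho$. Unrolling the ReLU-NTK recursion and normalizing gives
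$$\kappa(\rho)=\frac1{L+1}\sum_{\ell=0}^{L}\Sigma^{(\ell)}(\rho)\prod_{h=\ell}^{L-1}\kappa_0\left(\Sigma^{(h)}(\rho)\right).\tag{3}$$

**Definition 1.** The kernel matrix $K$ of $x_1,\dots,x_n\in\mathbb R^d$ is *admissible* if its kernel is one of the following.

1. The NTK $\|x\|\|y\|\,\kappa\left(\frac{\langle x,y\rangle}{\|x\|\|y\|}\right)$ of depth $L\ge2$, on the unit ball.
2. The polynomial kernel $\langle x,y\rangle^L$, on the unit ball.
3. The Gaussian kernel $e^{-\|x-y\|^2/2}$ or the Laplace kernel $e^{-\|x-y\|}$, on all of $\mathbb R^d$. Here we set $L=1$.

The first two kernels are homogeneous, so the unit ball is only a normalization. The third case includes every bandwidth. In all cases $K_{ii}\le1$.

**Definition 2.** A *$(p,D)$-product* is a matrix $P=\mathrm{Gr}(\Psi_1)\odot\dots\odot\mathrm{Gr}(\Psi_p)$ with explicit factors $\Psi_j\in\mathbb R^{D\times n}$. An *$\eta$-representation of $K$ of size $\Lambda$* consists of at most $\Lambda$ real numbers $c_t$ and $(p,D)$-products $P_t$, with $p,D\le\Lambda$, such that
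$$\Big\|K-\sum_tc_tP_t\Big\|\le\eta,\qquad\sum_t|c_t|P_t\preceq\Lambda(K+\eta I).$$

**Lemma 1.** *For $\eta\in(0,1)$, every admissible $K$ has an $\eta$-representation of size $O^*(1)$, computable deterministically in time $O^*(n)$.*

The proof is in Appendix A. The rest of the paper uses only this lemma, the bound $K_{ii}\le1$, and the ability to evaluate an entry in time $O^*(1)$.

## 3 Two-Sided Sketching

### 3.1 The Sketch

Suppose that $\widehat P_1,\widehat P_2$ are independent unbiased estimates of $P_1,P_2$. The matrix
$$\widehat P_1\odot P_2+P_1\odot\widehat P_2-\widehat P_1\odot\widehat P_2$$
estimates $P_1\odot P_2$, and its error is, up to sign, the product of the two individual errors. This formula still contains exact factors. Algorithm 1 extends it to a long product so that each term contains at most one small exact factor.

> **Algorithm 1: TwoSidedSketch**
>
> **Input:** factors $\Psi_1,\dots,\Psi_p$ and a width $m\ge2p$.
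>
> 1. Let $U_0=V_{p+1}$ be the all-ones row of length $n$.
> 2. Draw independent matrices $G_j,G_j'$ with $m$ rows and i.i.d. $\mathcal N(0,1/m)$ entries.
> 3. For $j=1,\dots,p$, set $U_j=G_j(U_{j-1}\bullet\Psi_j)$.
> 4. For $j=p,\dots,1$, set $V_j=G_j'(\Psi_j\bullet V_{j+1})$.
> 5. Return, in factored form,
> $$\widehat P=\sum_{j=1}^{p}\mathrm{Gr}(U_{j-1})\odot\mathrm{Gr}(\Psi_j)\odot\mathrm{Gr}(V_{j+1})-\sum_{j=1}^{p-1}\mathrm{Gr}(U_j)\odot\mathrm{Gr}(V_{j+1}).$$

**Lemma 2.** *For all $a,b\in\mathbb R^n$,*
$$\mathbb E\big(a^\top(\widehat P-P)b\big)^2\le\frac{6p^2}{m^2}\,\|a\|_P^2\|b\|_P^2.$$
*Constructing $\widehat P$ and multiplying it by a vector each take time $O(pD\cdot\mathsf{MM}(n,m))$.*

Applying this to each term of a representation gives the first part of the next theorem. The second part is an ordinary one-sided sketch.

**Theorem 1.** *Let $K$ be admissible, let $\sigma,\nu\in(0,1]$, and put $\bar K=K+\nu I$.*

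1. *There is a random symmetric matrix $\widehat K$ such that, for all $a,b\in\mathbb R^n$,*
$$\mathbb E\big(a^\top(\widehat K-\bar K)b\big)^2\le\sigma^2\|a\|_{\bar K}^2\|b\|_{\bar K}^2.$$
*It can be sampled and multiplied by a vector in time $O^*(\mathsf{MM}(n,1/\sigma))$.*

2. *In time $O^*(n)$ one can sample a matrix $Z$ with $O^*(1)$ rows such that $\mathbb EZ^\top Z\preceq\Lambda'\bar K$, for a known $1\le\Lambda'=O^*(1)$. For every $a$, we have $\|Za\|^2\ge\frac12\|a\|_{\bar K}^2$ with probability at least $0.99$.*

### 3.2 Refinement on Landmarks

When $\lambda$ is small, we need function values to far higher accuracy than we can afford through $\sigma$. We obtain it by measuring the error on a set of landmarks, interpolating that error, and sketching the interpolant. With $N$ landmarks this process contracts once $\sigma<1/\sqrt N$. This is the source of the square root in our running times.

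For $S\subseteq[n]$, write
$$B=\bar K_{[n],S},\qquad R=\bar K-B\bar K_{SS}^{-1}B^\top.$$
Thus $R$ is the Nyström residual.

**Lemma 3.** *Let $N\ge\max(|S|,1)$ and $\gamma,\zeta\in(0,1]$. There is a random matrix $\widehat B$ such that, for all $a\in\mathbb R^n$ and $\beta\in\mathbb R^S$,*
$$\mathbb E\big(a^\top(\widehat B-B)\beta\big)^2\le\frac\gamma N\cdot a^\top(R+\zeta I)a\cdot\|\beta\|_{\bar K}^2.\tag{4}$$
*Given $\bar K_{SS}^{-1}$, sampling $\widehat B$ and multiplying by $\widehat B$ or $\widehat B^\top$ take time $O^*(\mathsf{MM}(n,\sqrt{N/\gamma})+N^2)$.*

The error is now measured by the small matrix $R$ in place of $\bar K$. The results of this section are proved in Appendix B.

## 4 Spectral Approximation via Leverage Score Sampling

From here on, $\lambda\in(0,n]$ and $s=1+s_\lambda(K)$. The algorithms do not need to know $s$.

**Theorem 2.** *Let $K$ be admissible. With probability at least $0.99$, in time $O^*(\mathsf{MM}(n,\sqrt s)+s^\omega)$ one can compute:*

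1. *numbers $u_i\ge[K(K+\lambda I)^{-1}]_{ii}$ for all $i\in[n]$, with $\sum_iu_i=O^*(s)$;*
2. *a set $S$ of $O^*(s)$ landmarks with $K-\lambda I\preceq K_{[n],S}K_{SS}^{\dagger}K_{S,[n]}\preceq K$.*

Running this with $\varepsilon\lambda$ in place of $\lambda$ specifies a Nyström feature map that satisfies (1).

**Corollary 1.** *Let $K$ be admissible and $\varepsilon\in(0,1)$. Let $T_k$ be the sum of all but the $k$ largest eigenvalues of $K$, and suppose $T_k\ge\theta$ for a given $\theta\in(0,1)$. With probability at least $0.9$, in time $O^*(\mathsf{MM}(n,\sqrt k)+\mathrm{poly}(k/\varepsilon))$ one can find a $k$-dimensional subspace of feature space whose total squared distance to the $n$ points is at most $(1+\varepsilon)T_k$. The dependence on $1/\theta$ is polylogarithmic.*

The subspace is returned as the span of explicit combinations of sampled points. See Appendix C for both proofs.

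## 5 Kernel Ridge Regression

For labels $y\in\mathbb R^n$, the objective is
$$\mathcal J(\alpha)=\|K\alpha-y\|^2+\lambda\|\alpha\|_K^2.$$
Its minimum $\mathcal J_*=\lambda y^\top(K+\lambda I)^{-1}y$ is attained at $\alpha_*=(K+\lambda I)^{-1}y$.

> **Algorithm 2: Regression by two-sided sketching**
>
> 1. Set $\nu=\lambda(\varepsilon/28n)^2$ and $\bar K=K+\nu I$.
> 2. Run the sampler of Lemma 6 (Appendix C) down to a level $\mu\in(\varepsilon\lambda/8,\varepsilon\lambda/4]$. It returns landmarks $S$, a diagonal weight matrix $W$ and a number $N$.
> 3. Invert $\bar K_{SS}$ and $\widetilde H_S=\bar K_{SS}W\bar K_{SS}+\lambda\bar K_{SS}$. Set $\beta=0$.
> 4. Repeat $O(\log(2n/\varepsilon\lambda))$ times: draw fresh independent $\widehat B,\widehat B'$ from Lemma 3, with $\gamma=c\varepsilon$ and $\zeta=\mu\nu/6n$, and update
> $$\beta\leftarrow\beta+\tfrac12\widetilde H_S^{-1}\left(\widehat B'^\top(y-\widehat B\beta)-\lambda\bar K_{SS}\beta\right).$$
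> 5. Return $\alpha=\beta$ and $\hat y=\widehat B\beta$ for one more fresh $\widehat B$.

**Theorem 3.** *Let $K$ be admissible, $y\in\mathbb R^n$ and $\varepsilon\in(0,1)$. With probability at least $0.9$, Algorithm 2 runs in time*
$$O^*\left(\mathsf{MM}(n,\sqrt s/\varepsilon)+(s/\varepsilon)^\omega\right)$$
*and returns $\alpha$ with $O^*(s/\varepsilon)$ nonzero entries such that*
$$\mathcal J(\alpha)-\mathcal J_*\le\min\left\{\varepsilon\mathcal J_*,\ 3\lambda\|\alpha_*\|_K^2+\varepsilon\mathcal J_*/n\right\}.\tag{5}$$
*The returned fitted values satisfy $\|\hat y-K\alpha\|^2\le\varepsilon\mathcal J_*$.*

The proof is in Appendix D. For constant $\varepsilon$, (2) and $s\le n+1$ bound the time by $O^*(ns^{0.626}+s^\omega)$. For every $\gamma>0$, it is $O^*(ns^{1/2+\gamma})$ once $n$ is a sufficiently large power of $s$.

**Remark 1 (Statistical accuracy).** Suppose $y_i=f_0(x_i)+\xi_i$, where $f_0$ lies in the RKHS and the noise is centered with covariance at most $\varsigma^2I$. Put $\mathcal E=\lambda\|f_0\|^2+\varsigma^2s$. Diagonalizing $K$ shows that $\mathbb E\|K\alpha_*-f_0(X)\|^2\le\mathcal E$ and $\mathbb E\lambda\|\alpha_*\|_K^2\le\mathcal E$. Comparing with $f_0$ shows that $\mathbb E\mathcal J_*/n\le\mathcal E$.

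Since $\|K\alpha-K\alpha_*\|^2\le\mathcal J(\alpha)-\mathcal J_*$, the second bound in (5) and Markov's inequality give
$$\tfrac1n\|K\alpha-f_0(X)\|^2=O(\mathcal E/n)$$
with probability at least $0.8$, already for constant $\varepsilon$. This is the classical bound for exact ridge regression. Taking $\lambda=\sqrt n$ gives $s\le1+\sqrt n$, error $O(n^{-1/2})$ and time $O^*(n^{1.313})$. Writing down $\sqrt n$ features per point would cost $n^{3/2}$.

## 6 Discussion and Conclusion

The statistical dimension determines how many features a kernel matrix needs, but the work per training point can be polynomially smaller. This holds at every regularization level and for the ReLU NTK at every depth $L\ge2$.

**Limitations.** The results are asymptotic. The savings depend on fast matrix multiplication, and we have neither run experiments nor analyzed rounding errors. The polynomial in $d$ and $L$ is large and unoptimized. The term $s^\omega$ removes the gain when $s\ge n^{1/(\omega-1)}$. We do not treat the convolutional NTK, and we do not prove that $\sqrt s$ work per point is necessary.

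## A Product Representations: Proof of Lemma 1

Auxiliary symbols in this appendix are local to it. An entrywise error $\delta$ gives operator norm error at most $n\delta$. The polynomial kernel is already an $(L,d)$-product.

### A.1 Gaussian Kernel

The kernel is a product over coordinates, so first let $d=1$. Fix a small $\delta>0$ and put
$$J=\lceil\log_2n\rceil+2,\qquad g(u)=e^{-u^2/2J},\qquad r=\sqrt{2J\ln(1/\delta)}.$$
Then $g(r)=\delta$. Sort the points and shorten every gap longer than $r$ to length $r$. Each entry changes by at most $\delta$, and all differences now satisfy $|u|\le nr$.

For a period $T'\in[8r,16r]$, Poisson summation gives
$$\sum_{k\in\mathbb Z}g(u+kT')=\sum_{k\in\mathbb Z}\frac{\sqrt{2\pi J}}{T'}e^{-2\pi^2Jk^2/T'^2}\cos(2\pi ku/T').$$
The left side is $g(\mathrm{dist}(u,T'\mathbb Z))+O(\delta)$. On the right, the weights with $|k|>C\ln(1/\delta)$ sum to $O(\delta)$. Discard them and normalize the others to sum to one. The resulting function $h_{T'}$ satisfies
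$$|h_{T'}|\le1,\qquad h_{T'}(u)=g(\mathrm{dist}(u,T'\mathbb Z))+O(\delta).$$
Moreover, $h_{T'}(x-y)$ is an inner product of explicit sine and cosine features of dimension $O(\log(1/\delta))$.

Let $T=16r$. Multiply the $J$ functions with periods $T$ and $T_j=T/(1+2^{-j})$ for $0\le j\le J-2$.

- If $|u|\le4r$, every factor is $g(u)+O(\delta)$, so the product is $e^{-u^2/2}+O(J\delta)$.
- If $4r<|u|\le nr$, choose $j$ with $2^{-j}|u|/T\in(1/4,1/2]$. Since $u/T_j-u/T=2^{-j}u/T$, one of $u/T_j$ and $u/T$ is at distance at least $1/8$ from $\mathbb Z$. The corresponding factor is $O(\delta)$, and so is $e^{-u^2/2}$.

Hence a Gaussian kernel matrix in dimension $d$ is entrywise within $O(dJ\delta)$ of a $(dJ,O(\log(1/\delta)))$-product. When all coefficients are nonnegative, the second condition of Definition 2 follows from the first.

### A.2 Laplace Kernel

For $z\ge0$,
$$e^{-\sqrt z}=\int_0^\infty e^{-tz}\,\frac{e^{-1/4t}}{2\sqrt\pi\,t^{3/2}}\,dt.$$
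Restricting to $t\in[2^{-N},2^N]$ costs $O(2^{-N/2})$. On each dyadic interval $[Q,2Q]$, use $N$-point Gauss–Legendre quadrature. The integrand is analytic and $O(Q^{-3/2})$ on the disk $|t-3Q/2|\le Q$. Comparison with its Taylor polynomial of degree $2N-1$ bounds the quadrature error by $O(Q^{-1/2}4^{-N})$.

Thus the kernel is uniformly within $O(2^{-N/2})$ of a nonnegative combination of $2N^2$ Gaussian kernels, of total weight $O(1)$. Take $N=O(\log(2n/\eta))$ and apply A.1.

### A.3 ReLU NTK

Both $\kappa_0$ and $\kappa_1$ have nonnegative Taylor coefficients summing to one. Hence the same is true of $\kappa(\rho)=\sum_qa_q\rho^q$.

**Lemma 4.** *For $L\ge2$, $q\ge0$, $u\in[0,1]$ and $Q\ge1$,*
$$a_q\ge cL^{-8}(q+1)^{-3/2},\qquad1-\kappa(1-u)\le(L+1)\sqrt u,\qquad\sum_{q\ge Q}a_q\le\frac{2(L+1)}{\sqrt Q}.$$

*Proof.* We use $\sqrt{2u}\le\arccos(1-u)\le\frac\pi2\sqrt u$ on $[0,1]$. As $\kappa_1'=\kappa_0$, this gives
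$$\kappa_0(1-u)\ge1-\sqrt u/2,\qquad1-\kappa_1(1-u)\le u-0.3u^{3/2}.$$
At $\rho=1-u$, each summand in (3) is therefore a product of at most $L+1$ numbers in $[1-\sqrt u,1]$. This proves the second claim. The third follows by taking $u=1/Q$.

For the first claim, let $u_h=1-\Sigma^{(h)}(0)$. The display gives $u_{h+1}^{-1/2}\ge u_h^{-1/2}+0.15$, so $\sqrt{u_h}\le7/h$. Consequently,
$$\prod_{h=2}^{L-1}\kappa_0(1-u_h)\ge\exp\Big(-\sum_{h=2}^{L-1}\sqrt{u_h}\Big)\ge L^{-7}.$$
The series $\kappa_0(\kappa_1(\rho))$ dominates $\frac12+\frac\rho{2\pi}$ coefficientwise. So the summand $\ell=0$ in (3) dominates $L^{-7}\rho\kappa_0(\rho)(\frac12+\frac\rho{2\pi})$. By the arcsine series, $\rho\kappa_0(\rho)$ has coefficient at least $cq^{-3/2}$ at $q=1$ and at every even $q\ge2$. This covers all $q\ge1$. The summand $\ell=L$ has constant term at least $1/\pi$, which covers $q=0$. ∎

Next we replace high powers by exponentials. Recall that interpolation at $N$ Chebyshev nodes has norm at most $N$ as an operator in the supremum norm.

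**Lemma 5.** *Let $N\ge2$ and $Q\ge32N^4$, and let $t_1,\dots,t_N$ be the Chebyshev nodes of $[Q,2Q]$. For each integer $j\in[Q,2Q]$ there are $c_i=O(N)$ with*
$$\sup_{z\in[0,1]}\Big|(1-z)^j-\sum_ic_ie^{-t_iz}\Big|=O\left(N(2/3)^N\right).$$

*Proof.* Write $(1-z)^je^{jz}=\sum_kb_kz^k$. This function has modulus at most $e$ on $|z|=j^{-1/2}$, so $|b_k|\le ej^{k/2}$. Define
$$\mathcal D(h)=\sum_{k<N}(-1)^kb_kh^{(k)}(j),\qquad h_z(t)=e^{-tz}.$$
Then $\mathcal D(h_z)=e^{-jz}\sum_{k<N}b_kz^k$.

Put $w=\sqrt jz$. If $w\le1/2$, then $\mathcal D(h_z)$ differs from $(1-z)^j$ by $O(2^{-N})$. If $w>1/2$, then $(1-z)^j$ and each of the $N$ terms are at most $e\cdot e^{-(\sqrt j-N)w}\le e^{1-N}$ in modulus. In both cases $\mathcal D(h_z)=(1-z)^j+O(N2^{-N})$.

For a polynomial $v$ of degree below $N$, the Markov brothers' inequality on $[Q,2Q]$ gives
$$|\mathcal D(v)|\le e\sum_k\left(\sqrt{2Q}\cdot2N^2/Q\right)^k\|v\|_\infty\le2e\|v\|_\infty.$$
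Let $\ell_i$ be the Lagrange polynomials of the nodes, and set $c_i=\mathcal D(\ell_i)=O(N)$. Then $\sum_ic_ie^{-t_iz}=\mathcal D(v_z)$, where $v_z$ interpolates $h_z$.

Let $T_z$ be the Taylor polynomial of $h_z$ at $3Q/2$ of degree $N-1$. Since $|h_z|\le1$ on the right half-plane, $|h_z-T_z|\le3(2/3)^N$ on the disk $|t-3Q/2|\le Q$. Cauchy's estimate on $|t-j|\le Q/2$ gives $|\mathcal D(h_z-T_z)|\le6e(2/3)^N$. Also, $v_z-T_z$ interpolates $h_z-T_z$, so $|\mathcal D(v_z-T_z)|\le6eN(2/3)^N$. ∎

**Existence of an expansion.** Put $z=1-\rho^2$ and write
$$\kappa(\rho)=F_0(z)+\rho F_1(z),\qquad F_\iota(z)=\sum_ja_{2j+\iota}(1-z)^j.$$
Let $Q_0=32N^4$. We use the following basis functions:

- $(1-z)^j$ for $0\le j<Q_0$;
- $t^{-1/2}e^{-tz}$, where $t$ is one of the $N$ Chebyshev nodes of $[2^iQ_0,2^{i+1}Q_0]$ and $0\le i<N$.

Apply Lemma 5 on each interval and discard all $j\ge2^NQ_0$. By the tail bound of Lemma 4, $F_\iota$ is uniformly within $O(LN2^{-N/2})$ of a combination of basis functions with coefficients $O(LN)$.

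**Computing an expansion.** Take a grid with $N$ Chebyshev nodes in each interval $[2^{-i-1},2^{-i}]$, $0\le i<N$. The values of $F_\iota$ there are obtained from $\kappa(\pm\sqrt{1-z})$. Minimize the sum of squared grid errors plus $2^{-N}$ times the squared norm of the coefficients. By comparison with the expansion above, the minimizer has coefficients at most $\mathrm{poly}(L,N)$ and grid errors at most $\mathrm{poly}(L,N)2^{-N/2}$.

Its error function is analytic and bounded by $\mathrm{poly}(L,N)$ on $|z-1|<1$. This region contains the disk $|z-2^{-i}|<2^{-i}$. On $[2^{-i-1},2^{-i}]$, the error is therefore within $\mathrm{poly}(L,N)2^{-N}$ of a polynomial of degree below $N$. Interpolation extends the grid bound to all of $[2^{-N},1]$.

On $[0,2^{-N}]$, both $F_\iota$ and every basis function vary by at most $\mathrm{poly}(L,N)2^{-N/2}$. This follows from $F_\iota(0)-F_\iota(z)\le1-\kappa(1-z)$ and $t^{-1/2}(1-e^{-tz})\le\sqrt z$. Hence $N=C\log(nL/\eta)$ approximates $\kappa$ uniformly to within $\eta/2n$.

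**Domination.** We now identify functions of $\rho$ with their kernel matrices on the normalized data. Lemma 4 gives $\rho^q\preceq\mathrm{poly}(L,N)\,\kappa$ for $q<2Q_0$.

For unit vectors,
$$G_t:=e^{-tz}=\exp\left(-t\|xx^\top-yy^\top\|_F^2/2\right)$$
is a Gaussian kernel in dimension $d^2$. Comparing Fourier densities gives $G_t\preceq(t'/t)^{d^2/2}G_{t'}$ for $t'\ge t$. Averaging over $t'\in[t,t(1+d^{-2})]$ yields
$$t^{-1/2}G_t\preceq Cd^2\int_1^\infty v^{-3/2}G_v\,dv.$$
The coefficient of $\rho^{2j}$ in the integral is $\frac1{j!}\int_1^\infty v^{j-3/2}e^{-v}dv=O((j+1)^{-3/2})$. Lemma 4 and the Schur product theorem now give $t^{-1/2}\rho^\iota G_t\preceq Cd^2L^8\kappa$ for $\iota\in\{0,1\}$.

So the expansion with absolute values of its coefficients is dominated by $O^*(1)\,\kappa$. Finally, multiply each term by the rank-one kernel $\|x\|\|y\|$, and replace each $G_t$ by a product from A.1, with total weighted entrywise error at most $\eta/2n$. Both conditions of Definition 2 hold. This proves Lemma 1. ∎

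## B Two-Sided Sketch: Claims and Proofs

### B.1 Proof of Lemma 2

Define linear maps by
$$\mathcal L_0=\mathcal R_{p+1}=1,\qquad\mathcal L_j=G_j(\mathcal L_{j-1}\otimes I_D),\qquad\mathcal R_j=G_j'(I_D\otimes\mathcal R_{j+1}).$$
For $0\le i<k\le p+1$, let $A_{i,k}=\mathrm{Gr}(\mathcal L_i)\otimes I\otimes\mathrm{Gr}(\mathcal R_k)$. This acts on $(\mathbb R^D)^{\otimes p}$, with the identity on factors $i+1,\dots,k-1$. With $\Psi=\Psi_1\bullet\dots\bullet\Psi_p$, we have $P=\Psi^\top\Psi$ and $\widehat P=\Psi^\top Q\Psi$, where
$$Q=\sum_{j=1}^pA_{j-1,j+1}-\sum_{j=1}^{p-1}A_{j,j+1}.$$

For $1\le i<k\le p$, set
$$\Delta_{i,k}=A_{i,k}-A_{i-1,k}-A_{i,k+1}+A_{i-1,k+1}.$$
The sum over $k$ telescopes to $A_{i,i+1}-A_{i-1,i+1}-A_{i,p+1}+A_{i-1,p+1}$. Summing over $i$ and using $A_{0,p+1}=I$ gives
$$I-Q=\sum_{1\le i<k\le p}\Delta_{i,k}.\tag{6}$$

Let $E_i=G_i^\top G_i-I$, $E_k'=G_k'^\top G_k'-I$ and $X=\mathcal L_{i-1}\otimes I\otimes\mathcal R_{k+1}$. These three matrices are independent, and
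$$\Delta_{i,k}=X^\top(E_i\otimes I\otimes E_k')X.$$
Fix vectors $f,g$. The variables $f^\top\Delta_{i,k}g$ are centered and pairwise uncorrelated. Indeed, if $i>i'$, then $\Delta_{i',k'}$ does not involve $G_i$, while $\Delta_{i,k}$ has mean zero over $G_i$. If $i=i'$ and $k<k'$, argue in the same way with $G_k'$.

The variance formula for Gaussian quadratic forms gives, for every fixed square matrix $M$,
$$\mathbb E\langle E_i,M\rangle^2\le\frac2m\|M\|_F^2.\tag{7}$$
So the entries of $E_i$ have covariance matrix at most $(2/m)I$. By independence, those of $E_i\otimes E_k'$ have covariance matrix at most $(4/m^2)I$.

Reshape $Xf$ and $Xg$ into matrices $F$ and $F'$ whose columns are indexed by the factors strictly between $i$ and $k$. Then $f^\top\Delta_{i,k}g=\langle E_i\otimes E_k',FF'^\top\rangle$, and so
$$\mathbb E\left[(f^\top\Delta_{i,k}g)^2\mid X\right]\le\frac4{m^2}\|Xf\|^2\|Xg\|^2.$$

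By (7), applying one Gaussian matrix to part of a tensor multiplies the expected fourth power of its norm by at most $1+2/m$. Thus $\mathbb E\|Xf\|^4\le(1+2/m)^p\|f\|^4\le e\|f\|^4$. Cauchy–Schwarz and (6) now give
$$\mathbb E\big(f^\top(Q-I)g\big)^2\le\binom p2\frac{4e}{m^2}\|f\|^2\|g\|^2\le\frac{6p^2}{m^2}\|f\|^2\|g\|^2.$$
Take $f=\Psi a$ and $g=\Psi b$.

**Runtime analysis.** Each $U_j$ and $V_j$ costs $D$ products of shape $(m\times m)(m\times n)$. To apply a term of $\widehat P$, use
$$\left[(\mathrm{Gr}(U)\odot\mathrm{Gr}(V))b\right]_i=u_i^\top\left(U\,\mathrm{diag}(b)V^\top\right)v_i.$$
All $n$ of these values follow from two matrix products and $O(nm)$ further operations. The factor $\mathrm{Gr}(\Psi_j)$ is a sum of $D$ rank-one matrices, each of which only rescales rows and columns. ∎

### B.2 Proof of Theorem 1

For part 1, take an $\eta$-representation of size $\Lambda$ with $\eta=\sigma\nu/2$. Sketch each product with width $m=\lceil5\Lambda^2/\sigma\rceil$, and set $\widehat K=\sum_tc_t\widehat P_t+\nu I$. By Minkowski's inequality, Lemma 2 and Cauchy–Schwarz, the root mean square of $a^\top(\widehat K-\bar K)b$ is at most
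$$\frac{\sqrt6\Lambda}m\sum_t|c_t|\|a\|_{P_t}\|b\|_{P_t}+\eta\|a\|\|b\|\le\left(\frac{\sqrt6\Lambda^2}m+\frac\sigma2\right)\|a\|_{\bar K}\|b\|_{\bar K}.$$
The bracket is at most $\sigma$. Splitting matrices into blocks of width $\lceil1/\sigma\rceil$ gives the running time.

For part 2, take $\eta=\nu/2$ and $m=\lceil1600\Lambda\rceil$. Let $Z$ stack independent blocks $\sqrt{|c_t|}\,U_p^{(t)}$, one for each product, and a block $\sqrt{2\nu}\,G$. Here $G\in\mathbb R^{m\times n}$ has i.i.d. $\mathcal N(0,1/m)$ entries. Then
$$\bar K\preceq\mathbb EZ^\top Z=\sum_t|c_t|P_t+2\nu I\preceq(\Lambda+2)\bar K.$$
By the fourth moment bound in B.1, the variance of $\|Za\|^2$ is at most $(1+2/m)^\Lambda-1\le1/400$ times its squared mean. Chebyshev's inequality finishes the proof. ∎

### B.3 Proof of Lemma 3

Draw independent $\widehat K_1,\dots,\widehat K_T$ from Theorem 1 with $\sigma^2=\gamma/5N$. For $\beta_0=\beta\in\mathbb R^S$, define
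$$\beta_t=\beta_{t-1}-\bar K_{SS}^{-1}(\widehat K_t\beta_{t-1})_S,\qquad\widehat B\beta=\sum_{t=1}^T\widehat K_t\beta_{t-1}.$$
This is linear in $\beta$. Both $\widehat B$ and its transpose can be applied with $O(T)$ multiplications by the symmetric matrices $\widehat K_t$ and $\bar K_{SS}^{-1}$. For the transpose, run the recursion in reverse.

Let $g$ range over a $\bar K$-orthonormal basis of $\mathbb R^S$. Then
$$\|\beta_t\|_{\bar K}^2=\sum_g\big(g^\top(\widehat K_t-\bar K)\beta_{t-1}\big)^2.$$
Since $\widehat K_t$ is independent of $\beta_{t-1}$ and $N\sigma^2\le1/4$, we get $\mathbb E\|\beta_t\|_{\bar K}^2\le4^{-t}\|\beta\|_{\bar K}^2$.

Write $a=a_\parallel+a_\perp$, where $a_\parallel\in\mathbb R^S$ and $a_\perp$ is $\bar K$-orthogonal to $\mathbb R^S$. Then $\|a_\perp\|_{\bar K}^2=a^\top Ra$. The recursion gives $a_\parallel^\top\widehat K_t\beta_{t-1}=a_\parallel^\top\bar K(\beta_{t-1}-\beta_t)$. Therefore
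$$a^\top(\widehat B-B)\beta=\sum_{t=1}^Ta_\perp^\top(\widehat K_t-\bar K)\beta_{t-1}-a_\parallel^\top\bar K\beta_T.$$
Its root mean square is at most $(2\sigma\|a\|_R+2^{-T}\|a\|_{\bar K})\|\beta\|_{\bar K}$.

As $\bar K\preceq2nI$, some $T=O(\log(2n/\sigma\zeta))$ ensures $2^{-T}\|a\|_{\bar K}\le\sigma\sqrt\zeta\|a\|$. The inequality $(2x+y)^2\le5(x^2+y^2)$ then gives (4). ∎

## C Leverage Score Sampling: Claims and Invariants

Write $\bar K=\Phi^\top\Phi$, where $\Phi\in\mathbb R^{n\times n}$ has columns $\phi_i$. The ridge leverage scores are $\tau_i(\mu)=\phi_i^\top(\Phi\Phi^\top+\mu I)^{-1}\phi_i$, and they sum to $s_\mu(\bar K)$.

A set $S$ with a positive diagonal weight matrix $W$ is a *$\mu$-sample* if
$$\tfrac12(\Phi\Phi^\top+\mu I)\preceq\Phi_SW\Phi_S^\top+\mu I\preceq\tfrac32(\Phi\Phi^\top+\mu I).\tag{8}$$
Let $\Pi$ project onto the column span of $\Phi_S$, so that $R=\Phi^\top(I-\Pi)\Phi$. Define
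$$v_i=\mu\,\phi_i^\top(\Phi_SW\Phi_S^\top+\mu I)^{-1}\phi_i.$$
Inverting (8), and restricting it to the kernel of $\Pi$, gives
$$\tfrac23\mu\tau_i(\mu)\le v_i\le2\mu\tau_i(\mu),\qquad R_{ii}\le v_i,\qquad R\preceq\mu I,\qquad\mathrm{tr}\,R\le2\mu s_\mu(\bar K).\tag{9}$$

**Lemma 6.** *There is a known $\Gamma=O^*(1)$ with the following property. With probability at least $0.99$, one can successively compute, for $\mu=n,n/2,n/4,\dots$ down to any prescribed level:*

- *estimates $\tau_i(\mu)\le u_i\le\Gamma\tau_i(\mu)$ for all $i$;*
- *a $\mu$-sample $(S,W)$;*
- *a number $N=O^*(1+s_\mu(\bar K))$ with $N\ge\max(1,|S|,s_\mu(\bar K))$.*

*Reaching level $\mu$ takes time $O^*(\mathsf{MM}(n,\sqrt N)+N^\omega)$.*

*Proof.* The empty set is a $2n$-sample. We pass from a $\mu$-sample to level $\mu/2$. When $S$ is empty, the terms involving $S$ are absent.

**An unrefined estimator.** Put $F=\bar K_{SS}+\mu W^{-1}$ and $c_i=F^{-1}B^\top e_i$. The Woodbury identity gives
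$$v_i=\|e_i-c_i\|_{\bar K}^2+\mu\,c_i^\top W^{-1}c_i.$$
Draw $Z$ from Theorem 1. Independently, let $Y=\sqrt\mu\,GW^{-1/2}$, where $G$ has $800$ rows and i.i.d. $\mathcal N(0,1/800)$ entries. Let $z_i$ be the concatenation of $Z(e_i-c_i)$ and $Yc_i$. Theorem 1, Chebyshev's inequality for $Y$, and Markov's inequality give
$$v_i/2\le\|z_i\|^2\le100\Lambda'v_i$$
with probability at least $0.97$.

**Evaluating it at all points.** For each row $g^\top$ of $Z_{\cdot,S}$ or $Y$, we need the numbers $g^\top c_i=(B\beta_g)_i$, where $\beta_g=F^{-1}g$. Since $\mathbb E\sum_ggg^\top\preceq\Lambda'F$,
$$\mathbb E\sum_g\|\beta_g\|_{\bar K}^2\le\Lambda'\,\mathrm{tr}(\bar K_{SS}F^{-1})\le\Lambda'N.$$

Replace $B$ by an independent $\widehat B$ from Lemma 3, with $\gamma=1/(3200\Lambda')$ and $\zeta=\mu\nu/6n$. Call the resulting vectors $\hat z_i$. We have $\tau_i(\mu)\ge\nu/4n$, so $\zeta\le v_i$ by (9). Hence (4) gives
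$$\mathbb E\|\hat z_i-z_i\|^2\le\gamma\Lambda'(R_{ii}+\zeta)\le v_i/1600.$$
With probability at least $0.96$, it follows that $v_i/5\le\|\hat z_i\|^2\le106\Lambda'v_i$.

Repeat this $O(\log(n/\delta))$ times, and let $u_i$ be $15/\mu$ times the median of $\|\hat z_i\|^2$. By (9) and $\tau_i(\mu)\le\tau_i(\mu/2)\le2\tau_i(\mu)$, with probability at least $1-\delta$ all $i$ satisfy
$$\tau_i(\mu/2)\le u_i\le3180\Lambda'\,\tau_i(\mu/2).$$

**Resampling.** Keep point $i$ independently with probability $p_i=\min(1,tu_i)$ and weight $1/p_i$, where $t=10\ln(2n/\delta)$. Conjugate the sampling error by $(\Phi\Phi^\top+\frac\mu2I)^{-1/2}$. It becomes a sum of independent centered symmetric matrices $X_i$ with $\|X_i\|\le1/t$ and $\|\sum_i\mathbb EX_i^2\|\le1/t$. Under these conditions the matrix Bernstein inequality [30] states that
$$\Pr\Big[\Big\|\sum_iX_i\Big\|>\tfrac12\Big]\le2ne^{-t/10}=\delta.$$
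This proves (8) at level $\mu/2$.

By a Chernoff bound, $|S|=O(t(1+\sum_iu_i))$ except with probability $\delta$. Set $N=\max(1,|S|,\sum_iu_i)$. Take $\delta$ to be $1/300$ divided by the number of levels.

**Runtime analysis.** Each level evaluates $O(N^2)$ kernel entries, inverts two matrices of order at most $N$, and invokes Lemma 3 $O^*(1)$ times. There are logarithmically many levels, and $s_\mu(\bar K)$ increases as $\mu$ decreases. ∎

We will use the following bound, which holds for $\mu\le\lambda$ by comparing eigenvalues:
$$s_\mu(\bar K)\le(\lambda/\mu)\,s_\lambda(K)+n\nu/\mu.\tag{10}$$

**Proof of Theorem 2.** Take $\nu=\lambda/2n$ and run Lemma 6 to the level $\mu\in(\lambda/2,\lambda]$. By (10), $s_\mu(\bar K)\le2s$. The first claim follows from $K(K+\lambda I)^{-1}\preceq\bar K(\bar K+\mu I)^{-1}$.

The Nyström residual of $K$ has quadratic form $a\mapsto\min_{b\in\mathbb R^S}\|a-b\|_K^2$. Since $K\preceq\bar K$, this is at most $a^\top Ra\le\lambda\|a\|^2$. ∎

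**Proof of Corollary 1.** We use the projection-cost theorem of [31]. Suppose that the $u_i$ overestimate the ridge leverage scores at $\lambda_k=T_k/k$. Sample $O(\varepsilon^{-2}\log(k/\delta)\sum_iu_i)$ points in proportion to $u_i$, with the usual unbiased weights. With probability at least $1-\delta$, the sample preserves the total squared distance to every $k$-dimensional subspace within $1\pm\varepsilon$.

Take $\nu=\theta/2nk$. Run Lemma 6 until $\sum_iu_i>\Gamma(2k+1)$ or $\mu\le\theta/k$. If $\mu>\lambda_k$, then $s_\mu(\bar K)\le s_{\lambda_k}(K)+1\le2k+1$, so neither condition holds. We therefore stop at some $\mu\le\lambda_k$, where the $u_i$ are valid overestimates.

The preceding level had $s_{2\mu}(\bar K)\le\Gamma(2k+1)$, and halving $\mu$ at most doubles the statistical dimension. Hence $\sum_iu_i=O^*(k)$. Draw the sample, solve PCA on its weighted kernel matrix to additive error $\varepsilon\theta$, and rescale $\varepsilon$ by a constant. ∎

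## D Kernel Ridge Regression: Proof of Theorem 3

Condition on the success of Lemma 6. By (10), $N=O^*(s/\varepsilon)$, so Lemma 3 gives the stated running time. Let $\varepsilon'=\varepsilon/4$. We first analyze the objective $\bar{\mathcal J}$ for the kernel matrix $\bar K$.

Identify $\beta\in\mathbb R^S$ with $f=\Phi_S\beta$. Put
$$H=\Phi\Phi^\top+\lambda I,\qquad f_*=H^{-1}\Phi y,\qquad r_*=y-\Phi^\top f_*,\qquad b^2=\lambda\|f_*\|^2.$$
Then $\Phi r_*=\lambda f_*$, $\bar{\mathcal J}_*=\|r_*\|^2+b^2$, and $\bar{\mathcal J}(f)-\bar{\mathcal J}_*=\|f-f_*\|_H^2$.

**Error from the landmarks.** Let $f_S$ be the $H$-orthogonal projection of $f_*$ onto the range of $\Pi$. By (9),
$$\|f_S-f_*\|_H^2\le\|(I-\Pi)f_*\|_H^2\le2\lambda\|(I-\Pi)f_*\|^2.$$
Also $\lambda^2\|(I-\Pi)f_*\|^2=r_*^\top Rr_*\le\varepsilon'\lambda\|r_*\|^2$. Hence
$$\|f_S-f_*\|_H^2\le2\min\{b^2,\varepsilon'\bar{\mathcal J}_*\}.\tag{11}$$

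**One exact step.** Let $H_S=B^\top B+\lambda\bar K_{SS}$, so that $\|\beta\|_{H_S}=\|f\|_H$. Condition (8) remains true when $\mu$ is increased to $\lambda$, which gives $\frac12H_S\preceq\widetilde H_S\preceq\frac32H_S$.

The matrix $\frac12\widetilde H_S^{-1}H_S$ is self-adjoint in the $H_S$ inner product and has eigenvalues in $[1/3,1]$. With $\widehat B=\widehat B'=B$, one step would therefore multiply $\|f-f_S\|_H$ by at most $2/3$. An error $\xi$ inside the parentheses of the update adds at most $\|\xi\|_{H_S^{-1}}$.

**Error from the sketches.** Condition on the current $\beta$. Let $e=(\widehat B-B)\beta$ and $r=y-\widehat B\beta$. The error is
$$\xi=(\widehat B'-B)^\top r-B^\top e.$$
Summing (4) over the coordinate vectors, and using (9) and $\zeta\le\mu/n$, gives
$$\mathbb E\|B^\top e\|_{H_S^{-1}}^2\le\mathbb E\|e\|^2\le\frac\gamma N(\mathrm{tr}\,R+n\zeta)\|f\|^2\le3\gamma\lambda\|f\|^2.\tag{12}$$

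For the other term, note that $H_S\succeq\lambda\bar K_{SS}$ and that $\widehat B'$ is independent of $r$. Summing (4) over a $\bar K$-orthonormal basis of $\mathbb R^S$ gives
$$\mathbb E\left[\|(\widehat B'-B)^\top r\|_{H_S^{-1}}^2\,\middle|\,r\right]\le\frac\gamma\lambda\,r^\top(R+\zeta I)r.$$
Since $\zeta\le\min(\nu,\lambda)$, we have both $R+\zeta I\preceq2\bar K$ and $R+\zeta I\preceq2\lambda I$. Apply the first to $r_*$, for which $\|r_*\|_{\bar K}^2=\lambda b^2$. Apply the second to $r-r_*=\Phi^\top(f_*-f)-e$. This yields
$$r^\top(R+\zeta I)r\le4\lambda b^2+8\lambda\|f-f_*\|_H^2+8\lambda\|e\|^2.$$

Finally, $\lambda\|f\|^2\le2b^2+2\|f-f_*\|_H^2$, and (11) gives $\|f-f_*\|_H^2\le\|f-f_S\|_H^2+2b^2$. Combining these bounds,
$$\mathbb E\|\xi\|_{H_S^{-1}}^2\le C\gamma\left(b^2+\|f-f_S\|_H^2\right).$$

**Convergence.** Let $d_t^2=\mathbb E\|f_t-f_S\|_H^2$ for the $t$-th iterate. With $\gamma=c\varepsilon$ and $c$ small enough, Minkowski's inequality gives
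$$d_{t+1}\le\tfrac23d_t+\sqrt{C\gamma}\,(d_t+b)\le\tfrac34d_t+\tfrac1{50}\sqrt{\varepsilon'}\,b.$$
We start from $d_0^2\le\|f_*\|_H^2\le3nb^2/\lambda$. After $O(\log(2n/\varepsilon\lambda))$ steps, $d_t\le\sqrt{\varepsilon'}b/10$. By Markov's inequality, $\|f_t-f_S\|_H^2\le\varepsilon'b^2$ with probability at least $0.99$. Pythagoras and (11) then give
$$\bar{\mathcal J}(\alpha)-\bar{\mathcal J}_*\le3\min\{b^2,\varepsilon'\bar{\mathcal J}_*\}.\tag{13}$$

**Returning to $K$.** Diagonalizing $K$ shows that
$$\bar{\mathcal J}_*\le\mathcal J_*,\qquad b^2\le\lambda\|\alpha_*\|_K^2+\lambda\nu\|\alpha_*\|^2\le\lambda\|\alpha_*\|_K^2+(\nu/\lambda)\mathcal J_*.$$
In particular $\bar{\mathcal J}(\alpha)\le2\mathcal J_*$. Also $\lambda\nu\|\alpha\|^2\le\bar{\mathcal J}(\alpha)$, so
$$\mathcal J(\alpha)\le\left(\sqrt{\bar{\mathcal J}(\alpha)}+\nu\|\alpha\|\right)^2\le\bar{\mathcal J}(\alpha)+6\sqrt{\nu/\lambda}\,\mathcal J_*.$$
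Substituting (13) and $\sqrt{\nu/\lambda}=\varepsilon/28n$ gives
$$\mathcal J(\alpha)-\mathcal J_*\le\min\left\{\tfrac34\varepsilon\mathcal J_*,\ 3\lambda\|\alpha_*\|_K^2\right\}+\frac\varepsilon{4n}\mathcal J_*,$$
which implies (5).

For the fitted values, (12) gives $\mathbb E\|\hat y-\bar K\alpha\|^2\le6\gamma\mathcal J_*$. For small $c$, this error is at most $\varepsilon\mathcal J_*/4$ with probability at least $0.99$. Moreover, $\|\bar K\alpha-K\alpha\|^2=\nu^2\|\alpha\|^2\le\varepsilon\mathcal J_*/4$. The triangle inequality and a union bound over the three failure events complete the proof. ∎
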